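\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[left=3cm, right=3cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\Pa}{P_{\mathrm{A}}}
\newcommand{\Pinv}{P_{\mathrm{I}}}
\newcommand{\Laug}{L_{\mathrm{aug}}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\esym}{\varepsilon_{\sym}}
\newcommand{\XT}{\overline{X}_T}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\DeclareMathOperator{\re}{Re}
\DeclarePairedDelimiterX{\norm}[1]{\lVert}{\rVert}{#1}
\DeclarePairedDelimiterX{\dotp}[2]{\langle}{\rangle}{#1,#2}

\title{A Short Proof of the Symmetrisation Rates \\ for Data Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A polynomial fitted by least squares to a rotation-invariant function need not be invariant. Klinteb\"ack, Ortner and Silberman proved that it becomes exactly invariant when the data are augmented with a sufficiently accurate quadrature rule on the rotation group, and that $T$ random rotations give a symmetrisation error of nearly $T^{-1/2}$ almost surely. We derive both theorems by expanding a single square around the best invariant fit, without forming or solving the augmented linear system. The same identity gives a matching lower bound and allows us to remove the full-rank assumption on the design matrix.
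\end{abstract}

\section{Introduction}

Surrogate models of physical systems are often expected to respect a continuous symmetry. A learned potential that is only approximately rotation invariant, for example, will in general fail to conserve angular momentum. The symmetry can be built into the model, or an unconstrained model can be trained on rotated copies of the data. In the second case one would like to know how far the trained model is from being invariant.

Klinteb\"ack, Ortner and Silberman \citep{KOS} answered this question for polynomial least squares of degree $K$. If the rotations form a quadrature rule of degree at least $K$, the fit is exactly invariant \citep[Theorem~1]{KOS}. If they are $T$ independent uniform samples, the symmetrisation error is almost surely $o(T^{-1/2}(\ln T)^{1/2+\epsilon})$ \citep[Theorem~2]{KOS}. The difficulty is that the augmented fit is not an average of rotated fits, because the rotations also enter the matrix that has to be inverted. Their proof, the only one we know of, represents rotations by generalised Wigner matrices, passes to a basis adapted to the invariant subspace, writes the normal equations in block form, and eliminates the invariant block. It then relies on a spectral bound for the resulting Schur complement, which has to be uniform in the rotations \citep[Lemmas~2--4]{KOS}.

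The purpose of this note is to show that all of these steps can be dropped. Rotating the data does not change the residual of the best \emph{invariant} fit. If we expand the augmented loss around that fit, the linear term is therefore an ordinary average of one fixed function on the group, and this function has mean zero. A quadrature rule makes the average vanish and random sampling makes it small. The only facts about rotations that we need are that they preserve the polynomial degree, the $L^2$ norm and the Haar measure.

The ingredients have precedents. The average just mentioned also appears in \citep[Lemma~4]{KOS}, as the outcome of the block elimination. For augmentation over the whole group, invariance of the minimiser is known for linear models with a strictly convex loss \citep[Proposition~3]{Lyle} and for ridge regression \citep[Appendix~A.3]{Lawrence}. Our mean-zero property is the least squares case of the fact that stationary points of equivariant training are stationary for fully augmented training \citep[Theorem~3.7 and Lemma~3.9]{Nordenfors}. Controlling a sampled minimiser by the sampled gradient at the exact minimiser is a standard device for strongly convex stochastic programs, see for instance \citep{Milz}, and the preservation of strong convexity under augmentation is used in \citep{Chen}. More recent work on finitely many random augmentations treats projection estimators, for which augmentation does amount to averaging the fit \citep{TWJ}, and nonconvex losses for finite groups, by means of irreducible representations and matrix concentration \citep{TW}. We use none of these results in our proofs.

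In section \ref{sec:analysis} we prove the two theorems. The rest of the note is supplementary: section \ref{sec:optimal} shows that the square-root rate cannot be improved, and the appendix treats design matrices that do not have full rank.

\section{Analysis of Augmented Least Squares}
\label{sec:analysis}

We work in the setting of \citep{KOS}. Let $S^{N,d}$ be the $N$-fold product of the $d$-sphere. A rotation $Q\in G=\mathrm{SO}(d+1)$ acts on $R=(\mathbf r_1,\dots,\mathbf r_N)\in S^{N,d}$ by $Q\cdot R=(Q\mathbf r_1,\dots,Q\mathbf r_N)$, and $H$ is the Haar probability measure on $G$. Inner products are linear in their first argument. We write $\sym$ for the orthogonal projection of $L^2(S^{N,d})$ onto the invariant functions, so that the symmetrisation error
\[
    \esym(P)=\norm{P-\sym(P)}_{L^2}
\]
is the distance from $P$ to the invariant functions.

\subsection{Polynomial and Invariant Regression}

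Let $V$ be the space of complex polynomial functions on $S^{N,d}$ of total degree at most $K$ in the cartesian coordinates, and let $B\subset V$ be the subspace of invariant ones. We identify a polynomial with its coefficient vector in an orthonormal basis $(\varphi_j)$ of $V$, so that $\norm{P}$ is both the $L^2$ norm and the Euclidean norm. For each $Q$, the map $u\mapsto u\circ Q$ is an isometry of $V$ onto itself. By the invariance of $H$, the average $\int_G u\circ Q\,H(dQ)$ of any $u\in V$ lies in $B$.

Fix data points $R_1,\dots,R_n\in S^{N,d}$ and values $Y\in\mathbb C^n$. In applications $Y_i=f(R_i)$ for an invariant target $f$; if the data are random, we condition on them. The design matrix $A_{ij}=\varphi_j(R_i)$ acts by evaluation, $AP=(P(R_i))_{i=1}^n$. As in \citep{KOS}, we assume (except in the appendix) that $A$ has full column rank. If $0<\smin\le\smax$ are its extreme singular values, then
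\begin{equation}
    \smin\norm{u}\le\norm{A(u\circ Q)}\le\smax\norm{u}
    \qquad\text{for all } u\in V,\ Q\in G.
    \label{eq:sigma}
\end{equation}

The invariant fit $\Pinv$ is the minimiser of $\norm{AP-Y}$ over $P\in B$. In other words, $A\Pinv$ is the orthogonal projection of $Y$ onto $AB$, so the residual $\rho=Y-A\Pinv$ satisfies
\begin{equation}
    \dotp{Av}{\rho}=0\qquad\text{for all } v\in B.
    \label{eq:residual}
\end{equation}

\subsection{Data Augmentation}

Given real weights and rotations $(w_t,Q_t)_{t=1}^T$, the augmented fit is
\begin{equation}
    \Pa=\operatorname*{argmin}_{P\in V}\Laug(P),
    \qquad\text{where}\qquad
    \Laug(P)=\frac12\sum_{t=1}^T w_t\norm{A(P\circ Q_t)-Y}^2.
    \label{eq:aug}
\end{equation}
If the weights are nonnegative and sum to one, the quadratic part of $\Laug$ is positive definite by \eqref{eq:sigma}, and there is exactly one minimiser. We also allow weights of both signs whenever \eqref{eq:aug} still defines a unique minimiser.

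Let $X(Q)\in V$ be the vector with coordinates
\begin{equation}
    X_j(Q)=\sum_{i=1}^n\rho_i\,\overline{\varphi_j(Q\cdot R_i)},
    \qquad\text{so that}\qquad
    \dotp{u}{X(Q)}=\dotp{A(u\circ Q)}{\rho}
    \label{eq:X}
\end{equation}
for all $u\in V$, and put
\[
    \XT=\sum_t w_tX(Q_t),
    \qquad
    q(u)=\sum_t w_t\norm{A(u\circ Q_t)}^2.
\]

\begin{lemma}
\label{lemma:expand}
    We have $\int_G X(Q)\,H(dQ)=0$, and for every $u\in V$,
    \begin{equation}
        \Laug(\Pinv+u)-\Laug(\Pinv)=\tfrac12\,q(u)-\re\dotp{u}{\XT}.
        \label{eq:expand}
    \end{equation}
\end{lemma}

\begin{proof}
    Let $v=\int_G u\circ Q\,H(dQ)\in B$. By \eqref{eq:X} and \eqref{eq:residual}, $\dotp{u}{\int_G X\,dH}=\dotp{Av}{\rho}=0$. As $u$ is arbitrary, the first claim follows. Since $\Pinv\circ Q_t=\Pinv$, we have
    \[
        \Laug(\Pinv+u)=\frac12\sum_t w_t\norm{A(u\circ Q_t)-\rho}^2,
    \]
    and expanding the square gives \eqref{eq:expand}.
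\end{proof}

\subsubsection{Augmentation by Quadrature}

A rule $(w_t,Q_t)_t$ has degree of accuracy at least $K$ if $\sum_t w_t\,p(Q_t)=\int_G p\,dH$ for every polynomial $p$ of degree at most $K$ in the entries of $Q$.

\begin{theorem}[{\citep[Theorem~1 and Remark~3]{KOS}}]
\label{thm:quad}
    If $(w_t,Q_t)_t$ has degree of accuracy at least $K$, then $\Pa=\Pinv$. In particular, $\esym(\Pa)=0$.
\end{theorem}

\begin{proof}
    Since $Q\cdot R_i$ is linear in $Q$, each $X_j$ in \eqref{eq:X} is a polynomial of degree at most $K$ in the entries of $Q$. Hence $\XT=\int_G X\,dH=0$. The right-hand side of \eqref{eq:expand} is then an even function of $u$, so its unique minimiser is $u=0$.
\end{proof}

\subsubsection{Augmentation by Random Rotations}

\begin{theorem}[{cf.\ \citep[Theorem~2]{KOS}}]
\label{thm:rand}
    Let $Q_1,Q_2,\dots$ be independent with law $H$, and let $\Pa$ be the augmented fit for $(T^{-1},Q_t)_{t=1}^T$. Then, almost surely,
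    \[
        \esym(\Pa)\le\norm{\Pa-\Pinv}=O\Big(\sqrt{\ln(T)/T}\Big)
        \qquad\text{as } T\to\infty.
    \]
    In particular, for every $\epsilon>0$,
    \[
        \frac{\esym(\Pa)\sqrt T}{\ln(T)^{1/2+\epsilon}}\xrightarrow{a.s.}0.
    \]
\end{theorem}

\begin{proof}
    Put $u=\Pa-\Pinv$. Since $\Laug(\Pa)\le\Laug(\Pinv)$, we obtain from \eqref{eq:sigma} and \eqref{eq:expand} that
    \[
        \smin^2\norm{u}^2\le q(u)\le2\re\dotp{u}{\XT}\le2\norm{u}\,\norm{\XT}.
    \]
    As $\Pinv$ is invariant, it follows that
    \begin{equation}
        \esym(\Pa)\le\norm{\Pa-\Pinv}\le2\smin^{-2}\norm{\XT}.
        \label{eq:upper}
    \end{equation}

    Let $\xi$ be the real or imaginary part of a coordinate of $X$. It has mean zero by Lemma \ref{lemma:expand}, and $|\xi|\le b$ for some $b>0$ because $G$ is compact. Hoeffding's inequality for independent centred variables in $[-b,b]$ \citep[Theorem~2]{Hoeffding} states that, for all $a>0$,
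    \[
        \mathbb P\bigg(\Big|\frac1T\sum_{t=1}^T\xi(Q_t)\Big|>a\bigg)\le2e^{-Ta^2/(2b^2)}.
    \]
    For $a=2b\sqrt{\ln(T)/T}$ the right-hand side is $2T^{-2}$, which is summable. By the Borel--Cantelli lemma, each of the finitely many coordinates of $\XT$ is almost surely $O(\sqrt{\ln(T)/T})$, and \eqref{eq:upper} completes the proof.
\end{proof}

\begin{remark}
    The proof uses only that $\Laug(\Pa)\le\Laug(\Pinv)$. The conclusion therefore also holds for any inexact solution whose augmented loss is no larger than that of the invariant fit.
\end{remark}

\section{Optimality of the Square-Root Rate}
\label{sec:optimal}

The upper bound \eqref{eq:upper} came from comparing $\Pa$ with one competitor. A second competitor gives a lower bound, and we recover the two-sided estimate of \citep[Lemma~4]{KOS} with explicit constants.

From here on we use the standard formula $\sym(u)=\int_G u\circ Q\,H(dQ)$. It holds because the average is invariant and $\dotp{u\circ Q}{g}=\dotp{u}{g}$ for every invariant $g$. In particular, $\sym$ maps $V$ into $B$.

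\begin{lemma}
\label{lemma:twosided}
    If the weights are nonnegative and sum to one, then
    \[
        \tfrac12\,\smax^{-2}\norm{\XT}\le\esym(\Pa)\le2\smin^{-2}\norm{\XT}.
    \]
\end{lemma}

\begin{proof}
    The proof of \eqref{eq:upper} applies to such weights without change. For the lower bound, put $u=\Pa-\Pinv$ and $v=\smax^{-2}\XT$. By \eqref{eq:residual} and \eqref{eq:X}, $\XT$ is orthogonal to $B$, so $\dotp{u}{\XT}=\dotp{\Pa-\sym(\Pa)}{\XT}$. Using in turn $q(u)\ge0$, the minimality of $\Pa$, and \eqref{eq:sigma}, we find
    \[
        -\esym(\Pa)\norm{\XT}
        \le\tfrac12q(u)-\re\dotp{u}{\XT}
        \le\tfrac12q(v)-\re\dotp{v}{\XT}
        \le-\tfrac12\smax^{-2}\norm{\XT}^2.
    \]
    This gives the lower bound, which is trivial if $\XT=0$.
\end{proof}

We can now deduce the refinements stated in \citep[Remarks~4 and~5]{KOS}.

\begin{theorem}
\label{thm:sharp}
    In the setting of Theorem \ref{thm:rand}, let $\gamma=\norm{A^*\rho}$. For every $T\ge1$,
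    \begin{equation}
        \frac{\gamma}{2\smax^2\sqrt T}
        \le\big(\mathbb E\,\esym(\Pa)^2\big)^{1/2}
        \le\frac{2\gamma}{\smin^2\sqrt T}.
        \label{eq:rms}
    \end{equation}
    Moreover, there is a finite constant $\lambda$, positive if and only if $\gamma>0$, such that
    \begin{equation}
        \limsup_{T\to\infty}\frac{\esym(\Pa)\sqrt T}{\sqrt{\ln\ln T}}=\lambda\quad\text{a.s.}
        \label{eq:lil}
    \end{equation}
\end{theorem}

\begin{proof}
    Taking the supremum over unit vectors $u$ in \eqref{eq:X} shows that $\norm{X(Q)}=\gamma$ for every $Q$. The $X(Q_t)$ are independent and centred, so $\mathbb E\norm{\XT}^2=\gamma^2/T$, and \eqref{eq:rms} follows from Lemma \ref{lemma:twosided}.

    The law of the iterated logarithm \citep[Section~8.5]{Durrett} states that iid centred real variables $\xi_t$ with finite standard deviation $s$ satisfy $\limsup_T|\xi_1+\dots+\xi_T|/\sqrt{2T\ln\ln T}=s$ almost surely. We apply it to the real and imaginary parts of the coordinates of $X$, whose variances sum to $\gamma^2$. By Lemma \ref{lemma:twosided}, the upper limit in \eqref{eq:lil} is almost surely finite, and positive exactly when $\gamma>0$. Finally, this upper limit is unchanged by permuting finitely many of the $Q_t$. By the Hewitt--Savage zero-one law \citep[Section~2.5]{Durrett}, any measurable function of an iid sequence with this property is almost surely constant.
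\end{proof}

\begin{remark}
    The condition $\gamma=0$ says that $\Pinv$ already minimises $\norm{AP-Y}$ over all of $V$, as happens when the target lies in $B$. Then $\Pa=\Pinv$ for every $T$. This case has to be excluded from the assertion $\lambda>0$ in \citep[Remark~4]{KOS}.
\end{remark}

\section{Conclusion}

We compared the augmented least squares fit with the invariant one through the identity \eqref{eq:expand}. For nonnegative weights, and up to constants determined by the design matrix, the symmetrisation error is the error made by the augmentation rule in integrating the single function $X$ over the group. The two theorems of \citep{KOS} then reflect two familiar facts: quadrature integrates a polynomial exactly, and Monte Carlo integration converges at the square-root rate.

The argument does rely on the model being linear in its parameters and on the model space being closed under rotations. It makes no claim about nonlinear models.

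\section{Appendix}
\label{sec:appendix}

Some of the experiments in \citep{KOS} hold one particle fixed, and the design matrix then does not have full rank. The proofs given there do not cover this case, but Lemma \ref{lemma:expand} extends to it.

\begin{theorem}
    Let $A$ have any rank, let the weights be nonnegative, and let $\Pa$ be the minimiser of $\Laug$ of least norm. Then $\esym(\Pa)=0$ for every quadrature rule with degree of accuracy at least $K$, and $\esym(\Pa)=O(\sqrt{\ln(T)/T})$ almost surely for the random augmentation of Theorem \ref{thm:rand}.
\end{theorem}

\begin{proof}
    Let $W=\{P\in V\colon A(P\circ Q)=0\text{ for all }Q\in G\}$, and let $V'$ be its orthogonal complement in $V$. Both spaces are closed under rotations. Adding an element of $W$ does not change $\Laug$, so $\Pa\in V'$. An invariant polynomial $v$ with $Av=0$ lies in $W$, so $A$ is injective on $B\cap V'$. We define $\Pinv$, $\rho$ and $X$ using $V'$ and $B\cap V'$ in place of $V$ and $B$. Lemma \ref{lemma:expand} then holds on $V'$ with the same proof.

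    For a quadrature rule, $\XT=0$ as before. By \eqref{eq:expand}, $\Pinv$ is a minimiser of $\Laug$ and $u=\Pa-\Pinv$ satisfies $q(u)=0$. Thus $w_tA(u\circ Q_t)=0$ for every $t$. Summing over $t$ and using the exactness of the rule gives $A\,\sym(u)=0$. Since $\sym(u)\in B\cap V'$, we conclude that $\sym(u)=0$. Hence $\norm{\Pa}^2=\norm{\Pinv}^2+\norm{u}^2$, and $u=0$ because $\Pa$ has least norm.

    For random rotations, consider the Hermitian form $\int_G\norm{A(u\circ Q)}^2H(dQ)$ on $V'$. It is positive definite, since for $u\ne0$ the integrand is continuous and not identically zero. By the strong law of large numbers, the matrix of $q$ converges entrywise to the matrix of this form almost surely. So there is $c>0$ such that, almost surely, $q(u)\ge c\norm{u}^2$ on $V'$ for all large $T$. The proof of Theorem \ref{thm:rand} now applies with $c$ in place of $\smin^2$.
\end{proof}

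\end{document}
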